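# Tweedie Models Are the Only Generalized Linear Models Without Incidental Parameter Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-source Tweedie regression gives each source an unpenalized intercept. We ask whether every household or fleet can have one too, so that each intercept is estimated from as few as two records. Maximum likelihood is usually inconsistent in this regime. We show that the slopes are estimated consistently in every Tweedie model, and that no other generalized linear model has this property for all designs. With $T$ records per intercept, the asymptotic bias falls into exactly three classes: order $1/T$, order $1/T^2$, or zero. Negative binomial regression with the log link belongs to the middle class. For compound Poisson claims, we also show that the sparse multi-source estimator keeps the multi-task lasso rate when the number of free intercepts is half the sample size.

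**Keywords:** Tweedie model, Incidental parameters, Fixed effects, Profile likelihood, Multi-source insurance data, Group lasso

## 1. INTRODUCTION

Insurance records come in small natural groups, such as the years of one policyholder or the vehicles of one fleet. Each group has an unobserved risk level, which may be correlated with the rating variables. Fontaine et al. (2018) handle differences between a few large data sources by giving each source a free intercept in a sparse Tweedie regression, and they suggest that other response models could be treated similarly. This raises two questions. How finely can the intercepts be subdivided? Does the answer depend on the Tweedie assumption?

Since Neyman and Scott (1948), it has been known that one parameter per small group can make maximum likelihood inconsistent (see Lancaster, 2000). The exceptions have been found one at a time. They include linear regression, Poisson regression (Hausman et al., 1984; Wooldridge, 1999) and some duration models; see Greene (2004) and the model-by-model study of Dhaene and Jochmans (2024). We claim no novelty for the unbiasedness of the slope score in the normal, Poisson, gamma and inverse Gaussian cases. For the negative binomial model, Allison and Waterman (2002) found little sign of slope bias in simulations.

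The general theory concerns large groups. The bias of order $1/T$ is well understood (Cordeiro and McCullagh, 1991; Hahn and Newey, 2004; Fernández-Val and Weidner, 2018), and higher-order expansions underlie jackknife corrections (Dhaene and Jochmans, 2015). Kwon et al. (2022) study power-variance estimators in large two-way panels. The closest uniqueness result is that of Weidner and Zylkin (2021): in a class of pseudo-likelihood estimators, only the Poisson one is consistent in short panels when just the mean is specified. To our knowledge, the correctly specified generalized linear models (GLMs) that escape the problem have not been determined.

In this paper, we determine them. They are the Tweedie models with the log link, together with two limiting models with the identity link. Sufficiency holds for every group size, including the powers for which the likelihood is not concave. Necessity follows from an explicit formula for the bias of order $1/T^2$. We then extend the estimator of Fontaine et al. (2018) to arbitrarily small groups. Penalized Poisson regression with many fixed effects was used earlier by Breinlich et al. (2021).

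Section 2 sets up the models, and Section 3 states the classification. Section 4 treats sparse multi-source estimation. Section 5 works out two examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2. METHODOLOGY

### 2.1. Tweedie Generalized Linear Models

Consider a nondegenerate natural exponential family with cumulant function $\kappa$, open mean domain $\Omega$ and variance function $V$. A response $y$ has weight $w$ and natural parameter $\theta$ if $wy$ has cumulant generating function $s\mapsto w\{\kappa(\theta+s)-\kappa(\theta)\}$. Integer weights are always available, as averages of independent records. A common dispersion parameter is absorbed into the weights; it does not affect the maximum likelihood estimator.

A GLM specifies $E(y)=h(\eta)$, where $h:I\to\Omega$ is infinitely differentiable on an open interval $I$ and $h'>0$. We assume that $I=\mathbb R$ or $h(I)=\Omega$. Write $\vartheta(\eta)$ for the natural parameter, so that $\vartheta'=h'/V(h)$, and put

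$$\omega=h'\vartheta',\qquad u=\frac{h''}{h'},\qquad v=\frac{\vartheta''}{\vartheta'}.$$

We call the model a *Tweedie GLM* if, up to affine changes of $y$ and $\eta$ and a constant factor in $V$, it is one of the following.

| $h(\eta)$ | $V(\mu)$ | $u$ | $v$ |
|---|---|---|---|
| $e^\eta$ | $\mu^\rho$, with $\rho\notin(0,1)$ | $1$ | $1-\rho$ |
| $\eta$ | $1$ | $0$ | $0$ |
| $\eta$ | $e^\mu$ | $0$ | $-1$ |

The last row is the Tweedie model of infinite power. All these families exist and are infinitely divisible, and no family has a power variance function with $0<\rho<1$ (Bar-Lev and Enis, 1986; Jørgensen, 1997, Chapter 4).

**Lemma 1.** *A GLM is a Tweedie GLM if and only if $u$ and $v$ are constant.*

*Proof.* The table gives one direction. Conversely, if $u$ and $v$ are constant, then $V(h(\eta))=h'/\vartheta'$ is proportional to $e^{(u-v)\eta}$. If $u\ne0$, affine changes make $h(\eta)=e^\eta$, and $V$ is a power. If $u=0$, they make $h(\eta)=\eta$, and $V$ is constant or exponential. The variance function on an open interval determines the family. □

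### 2.2. A Framework with Many Small Cells

The records are divided into independent cells $g=1,\dots,G$. Within cell $g$ the responses are independent, and record $i$ has weight $w_i$ and linear predictor $\gamma_g^*+x_i^\top\beta^*$, where $x_i\in\mathbb R^p$. The profile loss of the cell is

$$L_g(\beta)=\inf_\gamma\sum_{i\in g}w_i\,l(y_i,\gamma+x_i^\top\beta),\qquad l(y,\eta)=\kappa(\vartheta(\eta))-y\vartheta(\eta),\tag{1}$$

with $l=+\infty$ for $\eta\notin I$.

Fix a compact set $\mathcal B$ with $\beta^*$ in its interior. Let $\hat\beta_G\in\mathcal B$ be any estimator that minimizes $\sum_gL_g$ over $\mathcal B$ up to an error $o(G)$. This covers maximum likelihood, and also norm-penalized likelihood with tuning parameter $o(G)$.

## 3. CLASSIFICATION

### 3.1. Consistency in Tweedie Models

**Theorem 1.** *In a Tweedie GLM, the profile loss $L$ of any cell, with any true intercept, satisfies*

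$$E\,\nabla L(\beta^*)=0,\qquad \delta^\top\nabla E\,L(\beta^*+\delta)>0\tag{2}$$

*for every $\delta$ such that $x_i^\top\delta$ is not constant in the cell.*

*Suppose further that the cells are i.i.d., with bounded sizes, covariates, intercepts and log-weights. Suppose that for each $\delta\neq0$, the values $x_i^\top\delta$ vary within a cell with positive probability. Then $\hat\beta_G\to\beta^*$ almost surely.*

The intercepts may depend on the covariates in any way, and two records per cell suffice. By (2), the expected profile loss increases along every ray from $\beta^*$, even though $L$ need not be convex.

The proof is in Appendix A. It uses the fact that changing the intercept moves both the means and the natural parameters along straight lines. Related geometry was studied by Barndorff-Nielsen and Blæsild (1983).

### 3.2. The Bias in Other Models

For the converse it is enough to consider cells with a common design and a common true intercept $\gamma^*$. Each cell is still fitted with its own intercept.

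Let $x_1,\dots,x_n$ affinely span $\mathbb R^p$, and let $w_i=T\pi_i$, where $\pi_i>0$ and $\sum_i\pi_i=1$. Thus $T$ is the number of records, or the total exposure, in a cell. It ranges over the values for which these weights are available.

Evaluate all functions at $\eta_i=\gamma^*+x_i^\top\beta^*$, and define

$$J=\sum_i\pi_i\omega_i,\qquad q_i=\frac{\pi_i\omega_i}{J},\qquad\langle f\rangle=\sum_iq_if_i .$$

Let $H$ be the covariance matrix of $x$ under $q$. Let $\Pi f=H^{-1}\langle(x-\langle x\rangle)f\rangle$ be the slope in the weighted regression of $f$ on $x$.

**Theorem 2.** *For every GLM and every such design, there is a constant $C$ such that, for all large $T$, almost surely*

$$\limsup_{G\to\infty}\Big\|\hat\beta_G-\beta^*+\frac{\Pi u}{2JT}\Big\|\le\frac{C}{T^2}.\tag{3}$$

*If $u$ is constant on $I$, then*

$$\limsup_{G\to\infty}\Big\|\hat\beta_G-\beta^*-\frac{\Pi Q}{2J^2T^2}\Big\|\le\frac{C}{T^3},\tag{4}$$

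*where, with $z=v'+v^2$,*

$$Q=2vv'+2\langle v\rangle^2v-\langle v\rangle z-\langle z\rangle v.\tag{5}$$

The coefficient in (3) is the familiar first-order bias. It vanishes under the log link for every response family, so it cannot single out the Tweedie models. Formula (5) does. Both expansions are proved in Appendix B.

### 3.3. The Three Classes

**Theorem 3.** *Every GLM belongs to exactly one of the following classes.*

*(a) The function $u$ is not constant. Then some design has asymptotic bias of exact order $1/T$.*

*(b) The function $u$ is constant and $v$ is not. Then every design has asymptotic bias $O(1/T^2)$, and some design has bias of exactly this order.*

*(c) The model is a Tweedie GLM. Then $\hat\beta_G$ is consistent for every design and every $T$.*

*In (a) and (b), one may use a single binary covariate that equals one on a quarter, a half or three quarters of each cell. In particular, $\hat\beta_G$ is consistent for all designs if and only if the model is a Tweedie GLM.*

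*Proof.* Lemma 1 shows that the classes are exhaustive and disjoint, and Theorem 1 gives (c).

Take $x_1=0$ and $x_2=1$, so that $\Pi f=f_2-f_1$. In case (a), choose $\eta_1,\eta_2$ with $u_1\ne u_2$ and apply (3).

In case (b), the upper bound is (4). Choose $\eta_1,\eta_2$ with $v_1\ne v_2$. Both $\langle v\rangle$ and $\langle z\rangle$ are affine in $q_2$. By (5), $Q_2-Q_1$ is therefore a quadratic polynomial in $q_2$ with leading coefficient $2(v_2-v_1)^3\ne0$. The three choices $\pi_2\in\{1/4,1/2,3/4\}$ give three distinct values of $q_2$, so at least one gives $\Pi Q\ne0$. □

**Remark.** In class (b), an irrelevant covariate can also acquire a nonzero coefficient. Take $\eta_1<\eta_2<\eta_3$, $x_i=(\eta_i,1\{i=2\})^\top$ and $\beta^*=(1,0)^\top$. The second coordinate $\Pi_2f$ is the error of linearly interpolating $f$ at $\eta_2$, and it does not depend on $q$.

If $v$ is not affine, choose the points so that $\Pi_2v\ne0$. Then $\Pi_2Q$ has degree two in $q$. If $v$ is affine, then $\Pi_2Q=-\langle v\rangle\Pi_2(v^2)$, which has degree one. In both cases $\Pi_2Q\neq0$ for some rational $\pi$.

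## 4. SPARSE MULTI-SOURCE ESTIMATION

### 4.1. The Profiled Objective

Let $1<\rho<2$, $a=\rho-1$ and $b=2-\rho$. There are now $K$ sources with $G$ cells each, and the cells of source $k$ share a slope $\beta^{(k)}$. For a cell of source $k$, (1) has the closed form

$$L_g=\frac{A_g^bB_g^a}{ab},\qquad A_g=\sum_{i\in g}w_iy_ie^{-ax_i^\top\beta^{(k)}},\qquad B_g=\sum_{i\in g}w_ie^{bx_i^\top\beta^{(k)}}.\tag{6}$$

It is zero for a cell without claims. Otherwise it is log-convex, and hence convex.

Write $\beta_j\in\mathbb R^K$ for the coefficients of covariate $j$. We minimize

$$\sum_gL_g(\beta)+\lambda P(\beta),\qquad P(\beta)=\sum_{j=1}^p\|\beta_j\|_\circ,\tag{7}$$

where $\|\cdot\|_\circ$ is any norm with $\|\cdot\|_2\le\|\cdot\|_\circ\le c\|\cdot\|_2$. The group lasso has $c=1$. After rescaling, all the $L_1/L_2(\alpha)$ and $L_1/L_\infty(\alpha)$ penalties of Fontaine et al. (2018) with equal penalty weights qualify, with $c\le\sqrt K$.

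### 4.2. An Error Bound

We need less than the full Tweedie model. In each cell, let $q_i\propto w_i\exp(bx_i^\top\beta^{*(k)})$ sum to one.

**Condition (C).** The cells are independent. Each has a finite random list of positive base severities $S_1,S_2,\dots$. Given the list, each $S_l$ is assigned independently to record $i$ with probability $q_i$, where it produces a claim of size $S_l\exp(ax_i^\top\beta^{*(k)})$. The total claim of record $i$ is $w_iy_i$.

The Tweedie model satisfies (C), because its claim counts are Poisson with means $w_i\mu_i^b/b$ and its severities are gamma with shape $b/a$ and scales $a\mu_i^a$. The condition also allows non-gamma severities, cell-specific dispersions and dependence within the list.

Let $C_g=A_g^bB_g^a$, evaluated at $\beta^*$, and let $\Sigma_g$ be the covariance matrix of $x$ under $q$ in cell $g$. Let $\mathcal S=\{j:\beta_j^*\ne0\}$ and $s=|\mathcal S|$.

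**Theorem 4.** *Assume (C), $|x_{ij}|\le1$ and $E\,C_g^4\le m^4$. Put*

$$H_k=\frac1G\sum_{g\text{ in source }k}E\{\min(C_g,m)\}\,\Sigma_g,$$

*and suppose that, for some $\Lambda>0$,*

$$\sum_k\delta^{(k)\top}H_k\delta^{(k)}\ge\Lambda\|\delta\|_2^2\quad\text{whenever }P(\delta_{\mathcal S^c})\le3P(\delta_{\mathcal S}).\tag{8}$$

*For $0<\epsilon<1$, let $r=\{(K+\log(p/\epsilon))/G\}^{1/2}$ and $\lambda=6mGr$. If $c^2msr\le b\Lambda/1000$, then with probability at least $1-2\epsilon-K/G$, minimizers of (7) exist and all satisfy*

$$\|\hat\beta-\beta^*\|_2\le\frac{108\,cm}{b\Lambda}\sqrt{\frac{s\{K+\log(p/\epsilon)\}}{G}}.$$

Condition (8) is a restricted eigenvalue condition on the variation of the covariates within cells. For Tweedie cells bounded as in Theorem 1, $m$ is a constant and $E\min(C_g,m)$ is bounded away from zero.

With $c=1$, the bound has the order obtained for multi-task least squares by Lounici et al. (2011), although $KG$ unpenalized intercepts have been fitted. The proof is in Appendix C.

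## 5. EXAMPLES

### Setting 1 – Negative binomial counts

Take the log link and $V(\mu)=\mu+\mu^2/\alpha$, with $\alpha$ known. Put $\sigma=\mu/(\alpha+\mu)$. Then $u=1$, $v=-\sigma$, $v'=-\sigma(1-\sigma)$ and $\omega=\alpha\sigma$, so the model is in class (b). Formula (5) becomes

$$Q=2\sigma\{(1-\sigma)(\sigma-\langle\sigma\rangle)+\langle\sigma^2\rangle-\langle\sigma\rangle^2\}.$$

For a binary covariate, the asymptotic bias is

$$\frac{\sigma_2-\sigma_1}{J^2T^2}\Big\{q_1\sigma_2(1-\sigma_2)+q_2\sigma_1(1-\sigma_1)+q_1q_2(\sigma_2-\sigma_1)^2\Big\}+O(T^{-3}).$$

Every nonzero effect is therefore overstated for all sufficiently large fixed $T$. The amount is small. With $\alpha=1$, means $1$ and $3$, and an equal split, the leading term is $0.1536/T^2$, against a true slope of $\log3$. This is in line with the simulations of Allison and Waterman (2002), although they also estimated the shape.

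### Setting 2 – The cost of the intercepts when claims are rare

Take identically distributed compound Poisson Tweedie cells with a common design and intercept, and let $\nu$ be the expected number of claims per cell. Write $\Sigma=\Sigma_g$, assumed nonsingular. Put $\tau=\sum_lS_l^2/(\sum_lS_l)^2$, with $\tau=0$ for an empty list. Appendix C shows that

$$\operatorname{Var}\nabla L_g(\beta^*)=E(C_g^2\tau)\,\Sigma,\qquad E\,\nabla^2L_g(\beta^*)=E\{C_g(1-a^2\tau)\}\,\Sigma.\tag{9}$$

By the central limit theorem for convex M-estimators (Niemiro, 1992), the maximum likelihood estimator is asymptotically normal with the sandwich variance formed from (9).

An analyst who knew that all the intercepts were equal would have asymptotic variance $(b\nu\Sigma)^{-1}$. As $\nu\to0$, cells with one claim dominate both expectations in (9). The relative efficiency of the free-intercept fit therefore tends to

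$$b\rho^2\,\frac{(E\,S_1^b)^2}{E\,S_1^{2b}}=b\rho^2\,\frac{\Gamma(b/a+b)^2}{\Gamma(b/a)\,\Gamma(b/a+2b)}.$$

At $\rho=3/2$ this is $9\pi/32\approx0.88$. Only about twelve percent of the efficiency is lost, even though nearly every finite fitted intercept rests on one claim.

## 6. CONCLUSION

The free intercepts of multi-source Tweedie regression can be refined to cells of two records without losing consistency or the sparse rate of convergence. Among GLMs, this consistency characterizes the Tweedie models.

The results concern the slopes, with the power correctly specified. They make no claim about likelihood estimates of the dispersion or the power. The converse uses cells of large but fixed size, so it does not exclude an accidental zero of the bias at a particular small design.

## APPENDICES

### Appendix A. Proof of Theorem 1

*Step 1: the profile gradient.* We use the normalizations in the table of Section 2.1. Put $e_c(t)=(e^{ct}-1)/c$, with $e_0(t)=t$. Since $u$ and $v$ are constant,

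$$h(\eta+t)=h(\eta)+h'(\eta)e_u(t),\qquad\vartheta(\eta+t)=\vartheta(\eta)+\vartheta'(\eta)e_v(t).\tag{10}$$

Fix $\beta=\beta^*+\delta$. In this appendix let $\eta_i=x_i^\top\beta$, and put

$$\tau_i=w_i\omega(\eta_i),\quad Y_i=w_i\vartheta'(\eta_i)\{y_i-h(\eta_i)\},\quad\tau_+=\sum_i\tau_i,\quad Y=\sum_iY_i .$$

By (10), the derivative of $w_il(y_i,\eta_i+\gamma)$ in $\gamma$ is $-e^{v\gamma}\{Y_i-\tau_ie_u(\gamma)\}$. Hence the optimal intercept solves $e_u(\hat\gamma)=Y/\tau_+$ whenever this equation has a solution. In that case put $f(Y)=e^{v\hat\gamma}$. Otherwise the link is logarithmic and $Y\le-\tau_+$, and we put $f(Y)=0$.

With $W_{ij}=Y_i/\tau_i-Y_j/\tau_j$, we have

$$\nabla L(\beta)=-f(Y)\sum_ix_i\Big(Y_i-\frac{\tau_i}{\tau_+}Y\Big)=-\frac{f(Y)}{\tau_+}\sum_{i<j}\tau_i\tau_j(x_i-x_j)W_{ij}.\tag{11}$$

When $\hat\gamma$ exists, this is the envelope theorem. The other case follows from the formulas in the next step.

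*Step 2: integrability.* For the log link, let $a=\rho-1$ and $b=2-\rho$, and define $A,B$ as in (6). Then $\tau_+=B$, $Y=A-B$ and $W_{ij}=y_ie^{-\eta_i}-y_je^{-\eta_j}$. Up to terms free of $\beta$,

$$L=\begin{cases}\max(A,0)^bB^a/(ab),&\rho\ne1,2,\\ A-A\log(A/B)-\sum_iw_iy_i\eta_i,&\rho=1,\\ B+B\log(A/B)+\sum_iw_i\eta_i,&\rho=2.\end{cases}$$

Let $\beta$ range over a compact set.

- If $\rho\ge1$, then $y_i\ge0$, $A$ is comparable to $\sum_iy_i$, and $|fW_{ij}|$ is at most a constant times $A^b$. The event $A=0$ has positive probability only for $\rho<2$, and on it $L\equiv0$. The responses have all positive moments. They also have logarithmic moments when $\rho=2$, and all negative moments when $\rho>2$, where they are tilted positive stable variables.
- If $\rho\le0$, then $b\ge2$. So $L$ is continuously differentiable, with zero gradient when $A\le0$. Both $L$ and $fW_{ij}$ grow at most polynomially in $y$.

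For the normal model with identity link, $L$ is quadratic and $f=1$. For $V=e^\mu$, we have $f=e^{-Y/\tau_+}$ and $L=-\tau_+f$. Here $Y/\tau_+$ is a convex combination of the $y_i-\eta_i$. Moreover $Ee^{-ty_i}<\infty$ for all $t>0$, because the natural parameter ranges over $(-\infty,0)$.

In every case, $L$ and $fW_{ij}$ have integrable envelopes, uniformly over bounded designs. We may therefore differentiate $EL$ under the expectation.

*Step 3: a positivity identity.* By (10), moving the predictor from $\eta_i$ to $\eta_i+t$ tilts the law of $Y_i$ by $\exp\{e_v(t)Y_i\}$ and gives it mean $\tau_ie_u(t)$. Thus, at $t=0$, the cumulant generating function of $Y_i$ is $\tau_i\Psi$, where $\Psi(0)=0$ and $\Psi'(e_v(t))=e_u(t)$. The function $\Psi$ does not depend on $i$.

By infinite divisibility and the Lévy–Khintchine formula,

$$\Psi'(s)=\sigma^2s+\int r(e^{sr}-1)\,\nu(dr)$$

for some $\sigma^2\ge0$ and Lévy measure $\nu$. This holds for all complex $s$ whose real part lies in $e_v(\mathbb R)$.

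The true law corresponds to $t_i=\gamma^*-x_i^\top\delta$ and $s_i=e_v(t_i)$. By independence, for real $\xi$,

$$E\big(W_{ij}e^{\mathrm i\xi Y}\big)=\{\Psi'(s_i+\mathrm i\xi)-\Psi'(s_j+\mathrm i\xi)\}\,Ee^{\mathrm i\xi Y}.$$

The factor in braces is the Fourier transform of

$$\nu_{ij}(dr)=\sigma^2(s_i-s_j)\,\delta_0(dr)+r(e^{s_ir}-e^{s_jr})\,\nu(dr),$$

where $\delta_0$ is the unit mass at zero. If $t_i\ge t_j$, this is a nonnegative measure of finite mass $e_u(t_i)-e_u(t_j)$. By uniqueness of Fourier transforms, the measure $E(W_{ij};Y\in\cdot)$ is the convolution of $\nu_{ij}$ with the law of $Y$. Hence

$$E\{f(Y)W_{ij}\}=\int Ef(Y+r)\,\nu_{ij}(dr).\tag{12}$$

This is zero if $t_i=t_j$. It is positive if $t_i>t_j$, because $Y$ is unbounded above, $f\ge0$, and $f$ is positive on a right half-line.

*Step 4: conclusion.* If $\delta=0$, all the $t_i$ agree, so (11) and (12) give $E\nabla L=0$. In general,

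$$\delta^\top E\nabla L=\frac1{\tau_+}\sum_{i<j}\tau_i\tau_j(t_i-t_j)\,E\{f(Y)W_{ij}\}.$$

Every term with $t_i\ne t_j$ is positive, which proves (2).

For i.i.d. cells, integrating (2) along rays and averaging over designs shows that $\beta^*$ is the unique minimizer of the continuous function $EL$. Step 2 gives the uniform strong law on $\mathcal B$, and consistency follows. □

### Appendix B. Proof of Theorem 2

We may center the covariates so that $\langle x\rangle=0$, since this only reparametrizes the intercept. Put $N=JT$ and $\mu^*=(h(\eta_i))_{i\le n}$.

*Step 1: localization.* Let $\kappa^*$ be the convex conjugate of $\kappa$, and define

$$d(y,\eta)=l(y,\eta)+\kappa^*(y)\ge0,\qquad D(y,\beta)=\inf_\gamma\sum_i\pi_i\,d(y_i,\gamma+x_i^\top\beta).$$

Then $L$ and $TD$ differ by a term free of $\beta$.

For $y_i\in h(I)$, the function $d(y_i,\cdot)$ decreases strictly to zero at $h^{-1}(y_i)$ and then increases strictly. The design has full affine rank. Hence, outside any neighborhood of $(\gamma^*,\beta^*)$, the sum defining $D$ is bounded away from zero for all $y$ close enough to $\mu^*$. At $(\mu^*,\gamma^*,\beta^*)$ the sum vanishes, and its Hessian in $(\gamma,\beta)$ is $\operatorname{diag}(J,JH)$.

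By the implicit function theorem, there are therefore a closed ball $\mathcal B_0\subset\mathcal B$ around $\beta^*$, a neighborhood $\mathcal U$ of $\mu^*$ and $c_0>0$ such that:

- $D$ is smooth on $\mathcal U\times\mathcal B_0$ and uniformly strongly convex in $\beta$ there;
- $\nabla_\beta^2D(\mu^*,\beta^*)=JH$;
- $D\ge c_0$ on $\mathcal U\times(\mathcal B\setminus\mathcal B_0)$.

Let $0\le\chi\le1$ be smooth, compactly supported in $\mathcal U$, and equal to one near $\mu^*$. Put $M_T(\beta)=E\{\chi(y)D(y,\beta)\}$.

Chernoff's bound shows that $\Pr(\chi\ne1)$ is exponentially small in $T$, and that $\Pr\{w_id(y_i,\eta_i)>t\}\le2e^{-t}$. Taking $\gamma=\gamma^*$, with $\mathcal B_0$ small enough, gives

$$0\le\sup_{\beta\in\mathcal B_0}D(y,\beta)\le\sum_i\pi_i\{d(y_i,\eta_i)+C(1+|y_i|)\}.$$

The right side has a second moment bounded in $T$. By the Cauchy–Schwarz inequality, $E\{(1-\chi)\sup_{\mathcal B_0}D\}$ is exponentially small.

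Write $D_g$ for $D$ evaluated at the responses of cell $g$. The uniform strong law now shows that

$$\limsup_{G\to\infty}\ \sup_{\mathcal B_0}\Big|G^{-1}\sum_gD_g-M_T\Big|$$

is almost surely exponentially small in $T$.

For large $T$, the average $G^{-1}\sum_gD_g$ eventually exceeds $c_0/2$ throughout $\mathcal B\setminus\mathcal B_0$, whereas $M_T(\beta^*)=O(1/T)$. So $\hat\beta_G$ eventually lies in $\mathcal B_0$. By strong convexity, its limit points are exponentially close to the minimizer $\beta_T$ of $M_T$ on $\mathcal B_0$.

Mixed moments of $\varepsilon=y-\mu^*$ of degree $j$ are $O(T^{-\lceil j/2\rceil})$. For a smooth compactly supported function of $y$, the Taylor terms of degree at most two thus determine the mean up to $O(T^{-2})$. Those of degree at most four determine it up to $O(T^{-3})$. In particular,

$$\nabla M_T(\beta^*)=O(T^{-1}),\qquad\nabla^2M_T(\beta)=JH+O(T^{-1}+\|\beta-\beta^*\|).$$

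It follows that

$$\beta_T-\beta^*=-\{(JH)^{-1}+O(T^{-1})\}\,\nabla M_T(\beta^*).\tag{13}$$

Below, expectations of locally defined functions include the factor $\chi$.

*Step 2: first order.* Let $\gamma^*+\hat t$ be the optimal intercept at $\beta^*$. Then

$$-\nabla_\beta D=\sum_i\pi_ix_i\,\vartheta'(\eta_i+\hat t)\{y_i-h(\eta_i+\hat t)\}.\tag{14}$$

Up to terms of degree three, this equals

$$\sum_i\pi_ix_i\Big\{\vartheta_i'\varepsilon_i-\omega_i\hat t+\vartheta_i''\varepsilon_i\hat t-\omega_i\big(v_i+\tfrac12u_i\big)\hat t^{\,2}\Big\}.$$

The second term sums to zero because $\langle x\rangle=0$. The linear part of $\hat t$ is $J^{-1}\sum_i\pi_i\vartheta_i'\varepsilon_i$. Hence $E\varepsilon_i\hat t=h_i'/N$ and $E\hat t^{\,2}=1/N$, up to $O(T^{-2})$. Since $\vartheta_i''h_i'=\omega_iv_i$,

$$-\nabla M_T(\beta^*)=-\frac{J\langle xu\rangle}{2N}+O(T^{-2}).$$

With (13), this proves (3).

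*Step 3: second order.* Suppose that $u$ is constant, so that the first identity in (10) holds. Reparametrize by $c=e_u(t)$, and put

$$\xi_i=\frac{\varepsilon_i}{h_i'},\qquad F_i(c)=\frac{\vartheta'(\eta_i+t)}{\vartheta'(\eta_i)},\qquad R_i(c)=\frac{F_i(c)}{\langle F(c)\rangle},\qquad\zeta(c)=\langle R(c)\xi\rangle .$$

The intercept equation and (14) become

$$\hat c=\zeta(\hat c),\qquad-\nabla_\beta D=J\,\langle x\,F(\hat c)(\xi-\hat c)\rangle.\tag{15}$$

Let $\tilde v_i=v_i-\langle v\rangle$ and $\Delta=\langle\tilde v^2\rangle$. At $c=0$ we have $F_i=R_i=1$ and

$$F_i'=v_i,\quad F_i''=z_i-uv_i,\quad R_i'=\tilde v_i,\quad R_i''=F_i''-\langle F''\rangle-2\langle v\rangle\tilde v_i.\tag{16}$$

The $\xi_i$ are independent and centered. The second and third cumulants of $y_i$ are $V/w_i$ and $VV'/w_i^2$, and $V'h'/V=u-v$. Therefore

$$E\xi_i^2=\frac1{Nq_i},\qquad E\xi_i^3=\frac{u-v_i}{N^2q_i^2},$$

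and the fourth cumulants are $O(N^{-3})$. Up to $O(N^{-3})$, also after differentiation in $c$, it follows that

$$E\xi_i\zeta=\frac{R_i}N,\qquad E\xi_i\zeta^2=\frac{(u-v_i)R_i^2}{N^2},\qquad E\xi_i\zeta^3=\frac{3R_i\langle R^2\rangle}{N^2},$$

$$E\zeta^2=\frac{\langle R^2\rangle}N,\qquad E\zeta^3=\frac{\langle(u-v)R^3\rangle}{N^2},\qquad E\zeta^4=\frac{3\langle R^2\rangle^2}{N^2}.$$

Since $\langle R\rangle=1$, we also have

$$\langle R^2\rangle=1+\Delta c^2+O(c^3),\qquad\langle(u-v)R^3\rangle=u-\langle v\rangle-3\Delta c+O(c^2).$$

By Lagrange inversion, for smooth $\Phi$ the Taylor term of $\Phi(\hat c)$ of degree $j\ge1$ in $\xi$ is

$$\frac1{j!}\,\frac{d^{j-1}}{dc^{j-1}}\big\{\zeta(c)^j\Phi'(c)\big\}\Big|_{c=0}.$$

Apply this with $\Phi=F_i$ for $j\le3$, and with $\Phi=cF_i$ for $j\le4$. Up to $O(N^{-3})$,

$$E\,\xi_iF_i(\hat c)=\frac{F_i'}N+\frac{(u-v_i)(F_i''+2\tilde v_iF_i')}{2N^2}+\frac{F_i'''+2\tilde v_iF_i''+(R_i''+2\Delta)F_i'}{2N^2},$$

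$$E\,\hat cF_i(\hat c)=\frac{F_i'}N+\frac{(u-\langle v\rangle)F_i''-4\Delta F_i'}{2N^2}+\frac{F_i'''+6\Delta F_i'}{2N^2}+\frac{C_0}{2N^2}.$$

Here $C_0$ collects the terms that multiply $F_i(0)=1$, and it does not depend on $i$. Subtracting gives

$$2N^2E\{(\xi_i-\hat c)F_i(\hat c)\}=\tilde v_iF_i''+\{R_i''+2\tilde v_i(u-v_i)\}F_i'-C_0+O(N^{-1}).$$

Insert (16). The terms containing $u$ cancel, and the first two terms on the right reduce to

$$\tilde v_iz_i+v_i(z_i-\langle z\rangle)-2v_i(v_i^2-\langle v\rangle^2)=Q_i .$$

The constant $C_0$ drops out of (15) because $\langle x\rangle=0$. Thus

$$-\nabla M_T(\beta^*)=\frac{J\langle xQ\rangle}{2N^2}+O(T^{-3}),$$

and (13) proves (4). □

### Appendix C. Proof of Theorem 4 and of (9)

*Step 1: one cell.* Under (C), $A_g=\sum_lS_l$ at $\beta^*$. Suppose that the cell has a claim. Let $\hat q_i$ be the share of this sum assigned to record $i$, and write $t_i=x_i^\top\delta^{(k)}$. By (6),

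$$L_g(\beta^*+\delta)=\frac{C_g}{ab}\,e^{\psi(\delta)},\qquad\psi(\delta)=b\log\sum_i\hat q_ie^{-at_i}+a\log\sum_iq_ie^{bt_i}.$$

Put $e_g=\sum_i(\hat q_i-q_i)x_i$, and let $\hat\Sigma_g$ be the covariance matrix of $x$ under $\hat q$. Differentiation in $\beta^{(k)}$ gives

$$\nabla L_g(\beta^*)=-C_ge_g,\qquad\nabla^2L_g(\beta^*)=C_g(a\hat\Sigma_g+b\Sigma_g+ab\,e_ge_g^\top).$$

Given the list, $e_g$ is an average of independent centered draws of $x$ from $q$, with weights $S_l/A_g$. Its conditional covariance is $\tau\Sigma_g$, and the conditional mean of $\hat\Sigma_g$ is $(1-\tau)\Sigma_g$. Since $a+b=1$, this proves (9).

Let $\mathcal R_g(\delta)$ be the remainder of $L_g$ after its linear approximation at $\beta^*$. Use $e^\psi\ge1+\psi$, and then Jensen's inequality for $\hat q$. With $\bar t=\sum_iq_it_i$,

$$\mathcal R_g(\delta)\ge\frac{C_g}b\log\sum_iq_ie^{b(t_i-\bar t)}\ge0 .$$

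If $P(\delta)\le1/2$, then $|t_i|\le1/2$. Tilting $q$ by $e^{\theta t_i}$, with $0\le\theta\le b$, then reduces each probability, and hence the variance of $t$, by a factor of at most $e$. Taylor's theorem gives

$$\mathcal R_g(\delta)\ge\frac b6\,C_g\,\delta^{(k)\top}\Sigma_g\delta^{(k)}.\tag{17}$$

For a cell without claims, $C_g=0$ and these bounds are trivial.

*Step 2: the score.* By Chebyshev's inequality, $\sum_gC_g^2\le2Gm^2$ in every source, except with probability $K/G$. Condition on lists with this property.

Let $U_j\in\mathbb R^K$ be the gradient of $\sum_gL_g$ in $\beta_j$ at $\beta^*$. Its coordinates are conditionally independent and centered. By Hoeffding's lemma, they are sub-Gaussian with variance proxy $2Gm^2$. Hence the conditional mean of $\exp\{\|U_j\|_2^2/(8Gm^2)\}$ is at most $2^{K/2}$. Markov's inequality and a union bound give, except with probability $\epsilon$,

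$$\max_j\|U_j\|_2\le\sqrt8\,mGr\le\lambda/2.\tag{18}$$

*Step 3: curvature.* Let $\hat H_k=G^{-1}\sum_g\min(C_g,m)\Sigma_g$, summed over source $k$. The entries of $\Sigma_g$ are at most one in absolute value. By Hoeffding's inequality, all entries of all the $\hat H_k-H_k$ are at most $mr$ in absolute value, except with probability $2Kp^2e^{-2Gr^2}\le\epsilon$.

On the cone in (8), Minkowski's inequality gives

$$\sum_k\|\delta^{(k)}\|_1^2\le P(\delta)^2\le16c^2s\|\delta\|_2^2 .$$

Our hypothesis implies $16c^2smr\le\Lambda/2$. So (8) and (17) yield

$$\sum_g\mathcal R_g(\delta)\ge\frac{bG\Lambda}{12}\|\delta\|_2^2\tag{19}$$

for all $\delta$ in the cone with $P(\delta)\le1/2$.

*Step 4: conclusion.* We finish with the usual cone argument (Negahban et al., 2012). Let $\mathcal D$ be the set of $\delta$ for which (7) is no larger at $\beta^*+\delta$ than at $\beta^*$. It is closed and convex, and it contains zero. For $\delta\in\mathcal D$, (18) gives

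$$0\le\sum_g\mathcal R_g(\delta)\le\frac{3\lambda}2P(\delta_{\mathcal S})-\frac\lambda2P(\delta_{\mathcal S^c}).$$

Thus $\delta$ lies in the cone. If also $P(\delta)\le1/2$, then (19) and $P(\delta_{\mathcal S})\le c\sqrt s\|\delta\|_2$ imply

$$\|\delta\|_2\le\frac{108\,cm\sqrt s\,r}{b\Lambda},\qquad P(\delta)\le\frac{432\,c^2msr}{b\Lambda}<\frac12 .$$

So $\mathcal D$ contains no point with $P(\delta)=1/2$. By convexity, it contains none with $P(\delta)>1/2$. Hence $\mathcal D$ is compact, minimizers of (7) exist, and each satisfies the stated bound. □
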